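# Gradient Flow at Zero Margin: A Cube-Root Law for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are routinely trained on a fixed sample long after they fit it. The usual explanation of why they still generalize assumes separated classes. We study classes that touch, with the Gaussian XOR problem as the main example, and a sample size $n$ that is an arbitrarily large power of the dimension $d$. We prove that gradient flow on both layers of a wide two-layer ReLU network, from a standard initialization, has test error at most $d^4n^{-1/3}$ at all late times. No convergence assumption is made. The exponent is exact: at width $d^4n^{2/3}$ the error stays above $n^{-1/3}/\mathrm{poly}(d)$ forever, although the labels are noiseless and four neurons achieve $\tilde O(d/n)$. For maximum-margin networks of a critical width $\tilde\Theta((n/d)^{2/3})$ we also determine the dependence on the dimension, and the error is $\tilde\Theta((d/n)^{1/3})$. Both results come from one mechanism. A large margin forces the neurons into polynomially many blocks, and these blocks displace the decision boundary.

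## 1 Introduction

Much of the theory of neural classification rests on margins. Once a homogeneous network fits its training set, gradient flow increases a smoothed normalized margin (Lyu and Li, 2020). If the classes are separated, a network of large margin generalizes whatever its width (Wei et al., 2019; Chizat and Bach, 2020; Telgarsky, 2023).

Much less is known when the classes touch. A basic example is the *Gaussian XOR problem*,
$$x\sim\mathcal N(0,I_d),\qquad y=-\operatorname{sgn}(x_1x_2).$$
Extending the Boolean analysis of Glasgow (2024), Braun and Imaizumi (2026) show that one-pass SGD from a small initialization gathers the neurons into four blocks. With $d\,\mathrm{polylog}(d)$ samples, the loss at a suitable stopping time is $O((\log\log d)^{-1/2})$.

This leaves open what happens when training continues on a fixed sample. Points then lie within distance about $1/n$ of the boundary, and four blocks separate them only with a tiny margin. Does the trained network generalize, and at what rate? Is it described by a few blocks? We answer these questions for the standard fan-in initialization and for maximum-margin networks.

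- **Generalization at all late times.** Gradient flow reaches the margin $n^{-1/3}/\mathrm{poly}(d)$ and keeps it. Its error stays below $d^4n^{-1/3}$, for a class of boundaries that includes XOR.
- **Overfitting of clean labels.** At width $d^4n^{2/3}$, the exponent $1/3$ cannot be improved, even for XOR or a halfspace. For maximum-margin networks of critical width, our two bounds match up to logarithms in both $n$ and $d$.
- **Polynomially many blocks.** Every network of nearly maximal margin has at least $\tilde\Omega((n/d)^{2/3})$ blocks.

### 1.1 Related Work

**Margins of trained networks.** Lyu and Li (2020) prove that the smoothed margin is monotone, but give no lower bound on its value. Chizat and Bach (2020) obtain the maximum margin at infinite width, assuming that the flow converges. The closest unconditional result is due to Telgarsky (2023). If the distribution has tangent-kernel margin $\gamma$, gradient flow attains normalized margin of order $\gamma^2$, and its late-time error is $\tilde O(1/(n\gamma^4))$. We follow his plan of building a margin near initialization and then using monotonicity. His bound exceeds one at $\gamma=n^{-1/3}$, so our main task is to remove the square.

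**Cube-root rates.** For linear classifiers with independent Gaussian features, Chinot et al. (2022) prove an $n^{-1/3}$ upper bound for the maximum $\ell_1$-margin estimator. Stojanovic et al. (2024) prove that it is tight, and attribute this to overfitting near the boundary. Our lower bounds are the counterpart for neural networks. Their Gaussian comparison argument does not apply here, because ReLU features are dependent and move with the data. Exponents close to $1/3$ also arise as minimax rates over Barron-regular boundaries (Petersen and Voigtlaender, 2021) and in scaling arguments for kernel SVMs (Paccolat et al., 2021). The one-third laws of Liu et al. (2026) and Kühn et al. (2026) concern online training of softmax models.

**Memorization and hashing.** Lemma 6 adapts the Hermite construction of Bubeck et al. (2020) for memorizing with small weights. The proof of Lemma 5 uses the hyperplane hash of Charikar (2002), and the idea that a random partition defines a kernel (Rahimi and Recht, 2007).

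### 1.2 Notations

We fix $\alpha>1$, assume $d\le n\le d^\alpha$, and set
$$\Lambda=\log n,\qquad N=(n/d)^{1/3}.$$
All statements are for large $d$, and "w.h.p." means with probability tending to one. Constants $c,C$, and the powers of $\Lambda$ hidden in $\tilde O,\tilde\Omega,\tilde\Theta$, may depend on $\alpha$. The powers of $d$ in our bounds do not. We write $\hat x=x/\|x\|$, and $\omega$ for the uniform law on $\mathbb S^{d-1}$. The $L^2$ norms under $\omega$ and under the standard Gaussian law are $\|\cdot\|_\omega$ and $\|\cdot\|_G$.

## 2 Statistical Framework

**Data generation.** We observe independent pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mathcal N(0,I_d)$ and $y_i=\operatorname{sgn}F(x_i)$. The *teacher* is
$$F(x)=\int_{\mathbb S^{d-1}}\sigma(w^\top x)\,\nu(dw),$$
where $\sigma$ is the ReLU and $\nu$ is a signed measure of total variation at most one. We assume that $F\ne0$ almost surely and that, for some $1\le K\le n$,
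$$\mathbb P(|F(x)|\le s)\le Ks\qquad\text{for all }s\ge 1/n .$$
The teacher is *diffuse* if $\nu=p_*\omega$ with $\|p_*\|_\omega\le1$. The labels are *mirror-odd* if the reflection in some hyperplane through the origin flips them.

XOR is mirror-odd. With $\mu_{1},\mu_2=(e_1\mp e_2)/\sqrt2$, it has the four-neuron teacher $\frac14(|\mu_1^\top x|-|\mu_2^\top x|)$, for which $K=5$. It also has a diffuse teacher. The density $p_*(w)=-d\,w_1w_2$ gives $F(x)=-c_d\,x_1x_2/\|x\|$ with $c_d\asymp d^{-1/2}$, and so $K=O(d\Lambda)$. A halfspace is also mirror-odd. It has a teacher with $K=2$ and a diffuse teacher with $K=2\sqrt d$.

**Model.** A network of width $m$ is $f(x)=\sum_{j\le m}a_j\sigma(w_j^\top x)$. Its mass, margin and error are
$$\mathrm{mass}(f)=\sum_j|a_j|\|w_j\|,\qquad \gamma(f)=\frac{\min_iy_if(x_i)}{\mathrm{mass}(f)},\qquad \mathrm{err}(f)=\mathbb P(yf(x)\le0).$$

**Definition 1 (Blocks).** A network has *$k$ blocks of spread $\delta$* if some set $\mathcal B$ of at most $k$ unit vectors satisfies
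$$\sum_j|a_j|\|w_j\|\operatorname{dist}(\hat w_j,\mathcal B)\le\delta\,\mathrm{mass}(f).$$

A network of width $m$ has $m$ blocks of spread zero.

**Initialization.** The $w_j(0)$ are independent with law $\omega$, and $\|a(0)\|\le1$. This includes the fan-in scaling $a_j(0)=\pm m^{-1/2}$.

**Network training.** Let $\ell(z)=\log(1+e^{-z})$ and $\hat L=\sum_i\ell(y_if(x_i))$. All parameters $\Theta=(a_j,w_j)_j$ follow the gradient flow $\dot\Theta\in-\partial\hat L(\Theta)$, where $\partial$ is the Clarke subdifferential. We write $f_t$ for the network at time $t$. Our results hold for every solution of this inclusion.

## 3 Main Results

Our first result gives the exponent of the test error of the trained network.

**Theorem 1 (Gradient flow).** *Let $d^{16}\le n\le d^\alpha$ and $m\ge d^4n^{2/3}$. Suppose that the labels have a diffuse teacher with $K\le d^{4/3}$, as XOR does. Then w.h.p. there is a finite time $T$ such that, for all $t\ge T$:*

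*(a) $\gamma(f_t)\ge d^{-2}(d/n)^{1/3}$ and $\mathrm{err}(f_t)\le d^4n^{-1/3}$.*

*If the labels are also mirror-odd, then for an absolute constant $C_0$:*

*(b) $\mathrm{err}(f_t)\ge d^{-C_0}\,n/m^2$, provided $m\le n/d$;*

*(c) if $f_t$ has $k$ blocks of spread $d^{-6}$, then $k\ge d^{-C_0}n^{2/3}$.*

**Remark 1 (The exponent).** At width $m=\lceil d^4n^{2/3}\rceil$, the error on XOR is $n^{-1/3}d^{\pm O(1)}$ at every late time. For $n=d^\alpha$ this is $n^{-1/3\pm O(1/\alpha)}$. The proof gives $C_0=100$, so (b) and (c) are informative only when $n$ is a large power of $d$.

**Remark 2 (Comparison with four neurons).** By the VC bound (Anthony and Bartlett, 1999), any network of width four that fits the XOR sample has error $\tilde O(d/n)$ w.h.p. Four neurons therefore reach accuracy $\epsilon$ with a sample size that scales as $\epsilon^{-1}$, against $\epsilon^{-3}$ for the trained network.

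For margin maximizers the dependence on $d$ can be made exact, down to near-linear sample sizes.

**Theorem 2 (Maximum margin).** *Suppose that the labels have a teacher with $K=O(1)$, not necessarily diffuse. Let $d\log^Cd\le n\le d^\alpha$ with $C$ large enough. There is a width $m_*=\tilde\Theta((n/d)^{2/3})$ such that the following hold w.h.p.*

*(a) For all $m\ge m_*$, every network that maximizes $\gamma$ at width $m$ has error $\tilde O((d/n)^{1/3})$.*

*(b) For mirror-odd labels, every network that maximizes $\gamma$ at width $m_*$ has error $\tilde\Theta((d/n)^{1/3})$.*

*(c) The maximum of $\gamma$ over all widths is attained at width $\tilde O(d^2m_*)$. For mirror-odd labels and $n\ge d^8$, every maximizer of least width has error $\tilde\Omega(d^{-4}(d/n)^{1/3})$.*

Both theorems follow from a relation between margin, error and number of blocks that holds for all networks at once.

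**Theorem 3 (Margin, blocks and error).** *Fix $1\le\kappa\le N^2$. W.h.p., every network with $\gamma(f)\ge1/(\kappa N)$ satisfies*
$$\mathrm{err}(f)\le C\kappa^2\Lambda^2\,(d/n)^{1/3}.$$
*If the labels are mirror-odd and $f$ has $k\le n/d$ blocks of spread $(\kappa\Lambda)^{-3}$, then also*
$$\mathrm{err}(f)\ge c\,\kappa^{-54}\Lambda^{-40}\,\frac{n}{dk^2}.$$

**Remark 3 (Number of blocks).** For mirror-odd labels, the proof also shows that no network has margin above $C\sqrt\Lambda/N$. So $\kappa$ measures the distance from the best possible margin. When $\kappa$ is polylogarithmic, the two bounds together force $k=\tilde\Omega((n/d)^{2/3})$.

## 4 Proof Outline

**Additional notation.** For $\beta\in\mathbb R^n$, define the *potential*
$$\Phi_\beta(w)=\sum_i\beta_i\sigma(w^\top x_i).$$
Along the flow, $\dot a_j=\Phi_\beta(w_j)$ with $\beta_i=y_i|\ell'(y_if_t(x_i))|$. We also set
$$\gamma_0=(Kn)^{-1/3},\qquad \vartheta=1/(d\Lambda^3).$$

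**Roadmap.** In Phase I the network fits the data and builds a margin, while most neurons turn by at most $\vartheta$. Phase II is the rest of training. The neurons may then move arbitrarily, but the smoothed margin cannot decrease. Theorem 3 converts this margin into two-sided bounds on the error.

### 4.1 Phase I: Building a margin

The margin gained in this phase is $\gamma_0$ times the relative distance over which we can control the neurons. Bounding the effect of each neuron's motion separately allows a distance of about $\gamma_0$, which gives a squared margin. We allow the much larger distance $\vartheta$, by comparing the oscillation of each potential with its own norm.

**Lemma 1 (Potentials are spread out).** *W.h.p., every $\beta$ satisfies $\|\Phi_\beta\|_\omega\ge c\|\beta\|$ and $\omega(|\Phi_\beta|\ge c\|\Phi_\beta\|_\omega)\ge c$.*

**Lemma 2 (Maximal inequality).** *W.h.p., every $\beta$ satisfies*
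$$\int\ \max_{w'\in\mathbb S^{d-1},\ \|w'-w\|\le\vartheta}|\Phi_\beta(w')-\Phi_\beta(w)|\ \omega(dw)\le\frac C\Lambda\|\Phi_\beta\|_\omega .$$

These two facts imply that, whatever the residuals are, a constant fraction of the neurons receives a large gradient.

**Lemma 3 (Many neurons stay useful).** *Suppose that the teacher is diffuse and $m\ge d^3\Lambda^3\gamma_0^{-2}$. There is $c_1>0$ such that the following holds w.h.p. For every $\beta$ with all $y_i\beta_i\ge0$, at least $2c_1m$ indices $j$ satisfy*
$$|\Phi_\beta(w)|\ge c_1\gamma_0\|\beta\|_1\qquad\text{for all unit }w\text{ with }\|w-w_j(0)\|\le\vartheta .$$

### 4.2 Phase II: Keeping the margin

Integrating this gradient bound along the trajectory gives a smoothed margin, and monotonicity preserves it.

**Lemma 4 (Margin of the flow).** *Under the assumptions of Lemma 3, w.h.p. there is $T<\infty$ such that $\gamma(f_t)\ge c\,\vartheta\gamma_0$ for all $t\ge T$.*

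### 4.3 From the margin to the error

Scale a network so that $\min_iy_if(x_i)=1$, and suppose that its mass is at most $B$. About $n/B$ sample points lie within distance $1/(2B)$ of the mirror. Given their projections on the mirror, their labels are fair coins. Since $f$ is $B$-Lipschitz, its restriction $h$ to the mirror must memorize these coins. This costs mass about $\sqrt{n/(Bd)}$, which equals $B$ when $B=N$.

Near the mirror, $f$ errs in a layer of thickness at least $|h|/B$. The difficulty is that $h$ could consist of narrow spikes at the sample points, and be almost zero elsewhere. The next lemma shows that this requires many blocks. It is deterministic, and its constant is absolute.

**Lemma 5 (Few blocks cannot cancel).** *Let $h(\xi)=\sum_ja_j|w_j^\top\xi|$ with unit vectors $w_j$, in any dimension. Let $\mathcal B$ be a nonempty set of at most $k$ unit vectors, and let $0<\epsilon<1$. Let $g$ be an even function from the sphere to $[-1,1]$, with $|g(w)-g(w')|\le\epsilon$ whenever $\|w-w'\|\le\epsilon$. Then, for $J=\lceil\pi\epsilon^{-1}\log(2k/\epsilon)\rceil$,*
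$$\Big|\sum_ja_jg(w_j)\Big|\le\sum_j|a_j|\big(5\epsilon+2J\operatorname{dist}(w_j,\mathcal B)\big)+C(J/\epsilon)^{5/2}\sqrt k\,\|h\|_G .$$

We apply it with $g(w)$ proportional to the correlation of neuron $w$ with the coins. This bounds $\|h\|_G$ from below. Margin bounds at all scales then show that this norm cannot come from a very rare event, and Theorem 3 follows.

### 4.4 Maximum-margin networks

For Theorem 2 we need a narrow network of large margin, and a bound on the width of an exact maximizer.

**Lemma 6 (A narrow network of large margin).** *If $K=O(1)$, then w.h.p. some network of width $m_*=\lceil\Lambda^{C}N^2\rceil$ has margin at least $\Lambda^{-C}/N$.*

**Lemma 7 (Few support vectors).** *Fix $1\le B\le n$. W.h.p., every network with mass at most $B$ and $\min_iy_if(x_i)\ge1$ has $y_if(x_i)=1$ for at most $CB^2d^2\Lambda^3$ indices.*

### 4.5 Conclusion: Proof of Theorems 1 and 2

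*Proof of Theorem 1.* Since $K\le d^{4/3}$, the width condition of Lemma 3 holds. Lemma 4 gives $\gamma(f_t)\ge1/(\kappa N)$ for all $t\ge T$, with $\kappa=C\Lambda^3d^{16/9}\le d^2\le N^2$. Theorem 3 bounds the error by $C\Lambda^8d^{35/9}n^{-1/3}$, which proves (a).

Next, $d^{-6}\le(\kappa\Lambda)^{-3}$. So if $f_t$ has $k\le n/d$ blocks of spread $d^{-6}$, Theorem 3 gives $\mathrm{err}(f_t)\ge d^{-100}n/k^2$. Taking $k=m$ proves (b). Comparing with (a) gives $k\ge d^{-52}n^{2/3}$, which is also true when $k>n/d$. This proves (c). ∎

*Proof of Theorem 2.* By Lemma 6, maximizers at width $m\ge m_*$ satisfy the hypothesis of Theorem 3 with $\kappa=\Lambda^C$. This gives (a), and the choice $k=m_*$ gives (b).

The maximum over all widths exists by Carathéodory's theorem and compactness. Take a maximizer and fix its directions and output signs. Minimizing the mass subject to $y_if(x_i)\ge1$ is then a linear program in nonnegative coefficients. An optimal vertex is again a maximizer, and it has no more nonzero coefficients than tight sample constraints. By Lemma 7 with $B=\Lambda^CN$, its width is $\tilde O(d^2N^2)$. This is at most $n/d$ when $n\ge d^8$, so Theorem 3 gives (c). ∎

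## 5 Discussion

Separated classes are not needed for a fully trained two-layer network to generalize. Without them, however, a large margin has a price. Clean points near the boundary act as random labels, the network memorizes them, and the boundary moves. The four blocks found by Braun and Imaizumi (2026) are far from maximizing the margin, and Remark 2 shows that this is a statistical advantage.

Several questions remain. The powers of $d$ in Theorem 1 do not match. Its lower bound on the error weakens as the width grows, and we do not know whether much wider flows have the same limiting exponent. Our lower bounds use a mirror symmetry, although the upper bounds do not. Finally, Theorem 1 does not cover small initializations. Theorem 3 shows that a run which keeps four tight blocks must stay far from the maximum margin, but it does not decide whether the blocks survive.

# Supplementary Materials

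## A Preliminary Lemmas

### A.1 Hermite polynomials and the geometry of the sample

Let $H_r$ be the orthonormal Hermite polynomials, and write $\sigma=\sum_r\sigma_rH_r$. We use three standard facts, in which $g$ is a standard Gaussian vector.

- For unit $u,v$, $\mathbb E[H_r(u^\top g)H_{r'}(v^\top g)]=\mathbf 1_{r=r'}(u^\top v)^r$.
- $\sum_r\sigma_r^2=1/2$, and $\sigma_r^2\asymp(1+r)^{-5/2}$ for even $r$.
- (Hypercontractivity.) A polynomial $P(g)$ of degree $r$ satisfies $\|P\|_{L^p}\le p^{r/2}\|P\|_G$ for $p\ge2$.

Fix an even integer $D\ge6\alpha+1$. By Gaussian concentration, w.h.p.
$$\tfrac12\sqrt d\le\|x_i\|\le2\sqrt d,\qquad|\hat x_i^\top\hat x_l|\le C\sqrt{\Lambda/d}\le d^{-1/3}\quad(i\ne l).\tag{A.1}$$
We work on this event. Since $d^{-(D-1)/3}\le n^{-2}$, it implies that
$$\big((\hat x_i^\top\hat x_l)^r\big)_{i,l}\ \text{ has all its eigenvalues in }[1/2,2]\text{ for every }r\ge D-1.\tag{A.2}$$

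### A.2 Covering numbers and uniform deviations

Say that a function class $\mathcal H$ has *complexity $A$* if, for all $p$ and all points $z_1,\dots,z_p$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i\le p}\varepsilon_ih(z_i)\Big|\le A\sqrt p,$$
where the $\varepsilon_i$ are independent signs. In particular $|h|\le A$. By the contraction inequality, networks of mass at most $B$ have complexity $CB\sqrt d$ on $\{\|x\|\le2\sqrt d\}$. The following lemma is standard.

**Lemma 8.** *Let $\mathcal H$ have complexity $A$, and let $0<\tau\le A$.*

*(i) On any $p$ points, $\mathcal H$ has an $\ell_\infty$-cover of radius $\tau$ whose log-cardinality is at most $C(A/\tau)^2\log^2(2pA/\tau)$.*

*(ii) Let $z_1,\dots,z_n$ be independent with law $P$. Let $b\in\mathbb R$, $\tau\ge A/n^2$ and $u=C(A/\tau)^2\Lambda^2$. With probability at least $1-1/n$, all $h\in\mathcal H$ satisfy*
$$nP(h\ge b+\tau)\le4\,\#\{i:h(z_i)>b\}+2u,\qquad\#\{i:h(z_i)\ge b+\tau\}\le4nP(h>b)+u .$$

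*Proof.* If $p$ points are shattered at scale $s$, then $ps\le A\sqrt p$. So the fat-shattering dimension at scale $s$ is at most $(A/s)^2$. Statement (i) is then the covering bound of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8).

For (ii), draw a second sample $(z_i')$. Let $E$ be the event that some $h$ has
$$\#\{i:h(z_i')\ge b+\tau\}>2\,\#\{i:h(z_i)>b\}+u.$$
Condition on the unordered pairs $\{z_i,z_i'\}$, and take a $\tau/3$-cover on these $2n$ points. On $E$, there is a cover element $v$ for which the set $\{v\ge b+\tau/2\}$ has counts $n'>2n''+u$ in the second and first samples.

For fixed $v$, the difference $n'-n''$ is a sum of $r\le n'+n''$ independent signs, and it would have to exceed $(r+2u)/3$. By Hoeffding's inequality this has probability at most $e^{-4u/9}$. With (i), we get $\mathbb P(E)\le1/(4n)$.

If the first inequality fails on the first sample, $E$ has conditional probability at least $1/2$ by Chebyshev's inequality. If the second fails on the second sample, the same holds by Markov's inequality. ∎

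When we apply (ii) to Gaussian inputs, we condition them on $\|x\|\le2\sqrt d$. The complement has probability $e^{-cd}$, which is negligible in all our bounds.

## B Analysis of Phases I and II

### B.1 Proof of Lemma 1

View $\Phi_\beta$ as a function of a Gaussian vector $g$. By homogeneity, $\|\Phi_\beta\|_G=\sqrt d\,\|\Phi_\beta\|_\omega$. Its Hermite component of degree $r$ has squared norm
$$\sigma_r^2\sum_{i,l}\beta_i\beta_l\|x_i\|\|x_l\|(\hat x_i^\top\hat x_l)^r .$$
For $r\ge D$, this is within a factor $8$ of $\sigma_r^2d\|\beta\|^2$, by (A.1) and (A.2).

Let $P$ be the sum of the components of degree at most $D$. Since $\sigma_D\ne0$, we have $\|P\|_G\ge c\sqrt d\|\beta\|$, which proves the first claim. We also have $\|\Phi_\beta-P\|_G\le2\sqrt d\|\beta\|$, and so $\|\Phi_\beta\|_G\le C\|P\|_G$.

Let $E=\{|\Phi_\beta(g)|\ge\|P\|_G/2\}$. Hölder's inequality gives
$$\|P\|_G^2=\mathbb E[\Phi_\beta P]\le\tfrac12\|P\|_G^2+\|\Phi_\beta\|_G\,\|P\|_{L^4}\,\mathbb P(E)^{1/4}.$$
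By hypercontractivity, $\mathbb P(E)\ge c$. On $E\cap\{\|g\|\le2\sqrt d\}$ we have $|\Phi_\beta(\hat g)|\ge c\|\Phi_\beta\|_\omega$. This proves the second claim. ∎

### B.2 Proof of Lemma 2

Consider all signed measures
$$\eta=\int s(w)\,(\delta_{\pi(w)}-\delta_w)\,\omega(dw),$$
where $s:\mathbb S^{d-1}\to\{\pm1\}$ and $\pi:\mathbb S^{d-1}\to\mathbb S^{d-1}$ are measurable and $\|\pi(w)-w\|\le\vartheta$. The left side of the lemma is the supremum of $\int\Phi_\beta\,d\eta$ over these measures. This family does not depend on the data.

**Step 1: Low degrees.** Let $P$ be a polynomial of degree at most $D$ on the sphere, extended harmonically to $\mathbb R^d$. A homogeneous harmonic polynomial $P_r$ of degree $r$ satisfies
$$\int\|\nabla P_r\|^2d\omega=r(2r+d-2)\|P_r\|_\omega^2,$$
and its partial derivatives are harmonic of degree $r-1$. By orthogonality and induction, $\int\|\nabla^jP\|_F^2\,d\omega\le(Cd)^j\|P\|_\omega^2$. Taylor's formula then gives
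$$\Big|\int P\,d\eta\Big|\le\sum_{j=1}^D\frac{\vartheta^j(Cd)^{j/2}}{j!}\|P\|_\omega\le C\vartheta\sqrt d\,\|P\|_\omega .$$
Hence there is a polynomial $p$ with $\|p\|_\omega\le C\vartheta\sqrt d$ such that $\eta'=\eta-p\,\omega$ annihilates all polynomials of degree at most $D$. Put $h_\eta(x)=\int\sigma(w^\top x)\,\eta'(dw)$. Then
$$\int\Phi_\beta\,d\eta\le C\vartheta\sqrt d\,\|\Phi_\beta\|_\omega+\|\beta\|\Big(\sum_ih_\eta(x_i)^2\Big)^{1/2}.\tag{B.1}$$

**Step 2: The remainder is small in the population.** Only degrees above $D$ contribute to $h_\eta$, so
$$\|h_\eta\|_G^2=\sum_{r>D}\sigma_r^2\iint(w^\top w')^r\,d\eta'\,d\eta'\le\iint|w^\top w'|^D\,d|\eta'|\,d|\eta'| .$$
The measure $|\eta'|$ is dominated by $(1+|p|)\omega$ plus the image of $\omega$ under $\pi$. Applying $\pi$ to both vectors changes an inner product by at most $2\vartheta$. By Cauchy–Schwarz,
$$\|h_\eta\|_G^2\le C\Big(\iint(|w^\top w'|+2\vartheta)^{2D}d\omega\,d\omega\Big)^{1/2}\le Cd^{-D/2}\le Cn^{-3}.$$

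**Step 3: The remainder is small on the sample.** Take $q$ points $z_i$ of norm at most $2\sqrt d$. The process $X_w=\sum_i\varepsilon_i\sigma(w^\top z_i)$ has sub-Gaussian increments for the metric $2\sqrt{dq}\,\|w-w'\|$. Dudley's bound gives
$$\mathbb E\sup_{\|w-w'\|\le\vartheta}|X_w-X_{w'}|\le C\sqrt{dq}\int_0^\vartheta\sqrt{d\log(3/u)}\,du\le C\vartheta d\sqrt{q\Lambda}.$$
The measure $p\,\omega$ has total variation at most $C\vartheta\sqrt d$. So the symmetric class $\{h_\eta\}$ has complexity $A=C\vartheta d\sqrt\Lambda=C\Lambda^{-5/2}$.

Apply Lemma 8(ii) with $b=\tau$, for each $\tau=2^{-j}A$ in $[A/n,A]$. With Step 2 and Chebyshev's inequality, we obtain w.h.p., for all $\eta$,
$$\#\{i:|h_\eta(x_i)|\ge2\tau\}\le CA^2\Lambda^2/\tau^2 .$$
Summing over the $O(\Lambda)$ scales gives $\sum_ih_\eta(x_i)^2\le CA^2\Lambda^3\le C\Lambda^{-2}$. We insert this in (B.1) and use $\|\beta\|\le C\|\Phi_\beta\|_\omega$ from Lemma 1. ∎

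### B.3 Proof of Lemma 3

We may assume $\|\beta\|_1=1$. By Chernoff's bound, w.h.p. the set $I=\{i:|F(x_i)|\le\gamma_0\}$ has at most $2Kn\gamma_0=2\gamma_0^{-2}$ elements. Since $\beta_i$ has the sign of $F(x_i)$,
$$\sum_i|\beta_i||F(x_i)|=\int p_*\Phi_\beta\,d\omega\le\|\Phi_\beta\|_\omega .$$
Splitting the indices along $I$ and using Lemma 1, we get
$$1=\|\beta\|_1\le\sqrt{|I|}\,\|\beta\|+\gamma_0^{-1}\|\Phi_\beta\|_\omega\le C\gamma_0^{-1}\|\Phi_\beta\|_\omega .$$

Let $\underline\Phi_\beta(w)$ be the minimum of $|\Phi_\beta|$ over the unit vectors within $\vartheta$ of $w$. By Lemma 1, Lemma 2 and Markov's inequality, there is $c_1>0$ such that
$$\omega(\underline\Phi_\beta\ge2c_1\gamma_0)\ge3c_1\qquad\text{for all admissible }\beta.\tag{B.2}$$

It remains to pass from $\omega$ to the $m$ initial neurons. Condition on the data. As functions of $w$, the admissible potentials are $2\sqrt d$-Lipschitz and form a class of complexity $C\sqrt d$. Apply Lemma 8(i) on an $n^{-2}$-net of the sphere, which has $e^{Cd\Lambda}$ points. This gives a cover in the uniform norm, with radius $c_1\gamma_0$ and centers in the class. Its log-cardinality is at most $Cd^3\Lambda^2\gamma_0^{-2}=o(m)$.

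By Hoeffding's inequality and a union bound, w.h.p. the set in (B.2) contains at least $2c_1m$ of the $w_j(0)$, for every center. The map $\Phi\mapsto\underline\Phi$ is $1$-Lipschitz in the uniform norm, so the lemma follows. ∎

### B.4 Proof of Lemma 4

Let $S=\ell^{-1}(\hat L)$, so that $S\le\min_iy_if_t(x_i)$. We use two results of Lyu and Li (2020) on the logistic gradient flow of a two-homogeneous ReLU network.

- For almost every $t$, $\frac d{dt}\hat L=-\|\dot\Theta\|^2$.
- Once $S>0$, the ratio $S/\|\Theta\|^2$ is nondecreasing.

Put $q_i=|\ell'(y_if_t(x_i))|$ and $Z=\sum_iq_i$. Since $|\ell'|=1-e^{-\ell}$ and $u\mapsto1-e^{-u}$ is subadditive,
$$Z\ge1-e^{-\hat L}=|\ell'(S)|.\tag{B.3}$$

**Step 1: A gradient bound.** Let $s(t)$ be the length of the trajectory up to time $t$, and let $r=\frac12\vartheta\sqrt{c_1m}$. While $s\le r$, at most $c_1m$ neurons have $\|w_j-w_j(0)\|>\vartheta/2$. The others satisfy $\|w_j\|\ge1/2$ and $\|\hat w_j-w_j(0)\|\le\vartheta$. Lemma 3 therefore gives
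$$\|\dot\Theta\|\ge\|\dot a\|\ge GZ,\qquad G:=\tfrac12c_1^{3/2}\gamma_0\sqrt m .\tag{B.4}$$
The width condition implies $G\ge2\Lambda$ and $r\ge cm^{1/6}$. Since $Z$ is bounded away from zero on compact sets, $s$ reaches $r$ at a finite time $T$.

**Step 2: The data are fitted by the time $s=r/2$.** Suppose that $\hat L\ge\log2$ up to that time. Then $Z\ge1/2$ by (B.3). The binary entropy satisfies $\mathrm{Ent}(|\ell'(z)|)=\ell(z)+z|\ell'(z)|$. Using its concavity and (B.4),
$$\hat L+a^\top\dot a=\sum_i\mathrm{Ent}(q_i)\le Z\log(en/Z)\le2\Lambda Z\le\|\dot\Theta\| .$$
Dropping $\hat L$ and integrating gives $\|a\|^2\le1+2s$. The same inequality then gives $\hat L\le(1+\sqrt{1+2s})\|\dot\Theta\|$. Hence
$$-\frac d{dt}\log\hat L=\frac{\|\dot\Theta\|^2}{\hat L}\ge\frac{\dot s}{1+\sqrt{1+2s}} .$$
So $\log\hat L$ decreases by at least $c\sqrt r\ge cm^{1/12}$. This is impossible, because $\hat L(0)\le n(1+2\sqrt{md})\le m^{C}$. Therefore $S\ge0$ when $s=r/2$.

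**Step 3: Growth of the margin.** By (B.3) and (B.4), for almost every $t\le T$,
$$\dot S=\|\dot\Theta\|^2/|\ell'(S)|\ge G\,\dot s .$$
Thus $S(T)\ge Gr/2=c\,\vartheta\gamma_0m$, while $\|\Theta(T)\|^2\le4m$. Since $\mathrm{mass}(f)\le\|\Theta\|^2/2$, monotonicity gives $\gamma(f_t)\ge c\,\vartheta\gamma_0$ for all $t\ge T$. ∎

## C From the Margin to the Error

### C.1 Proof of Lemma 5

Split each neuron into two halves, located at $w_j$ and $-w_j$. This changes neither $h$ nor the left side of the lemma. Replace $\mathcal B$ by $\mathcal B\cup-\mathcal B$, which has at most $2k$ elements. The numbers
$$E_r=\sum_{j,l}a_ja_l(w_j^\top w_l)^r=\Big\|\sum_ja_jw_j^{\otimes r}\Big\|^2$$
are nonnegative, and now vanish for odd $r$. The Hermite expansion of $h$ gives
$$\|h\|_G^2=4\sum_{r\text{ even}}\sigma_r^2E_r\ge c\sum_{r\ge0}(1+r)^{-5/2}E_r .\tag{C.1}$$

**Step 1: Approximating $g$ by a random lookup table.** Let $\Gamma$ be a standard Gaussian matrix with $J$ rows, let $\zeta\sim\mathcal N(0,I_J)$ be independent of it, and put $\phi=\epsilon/J$. Define a code and a noisy code in $\{\pm1\}^J$ by
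$$\chi(w)=\operatorname{sgn}(\Gamma w),\qquad\tilde\chi(w)=\operatorname{sgn}(\cos\phi\;\Gamma w+\sin\phi\;\zeta).$$
Order $\mathcal B$. For a word $s$, let $T_\Gamma(s)=g(b)$, where $b$ is the first element of $\mathcal B$ with $\chi(b)=s$. If there is none, let $T_\Gamma(s)=0$. Set $\bar g(w)=\mathbb E\,T_\Gamma(\tilde\chi(w))$.

Let $b$ be a point of $\mathcal B$ nearest to $w$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Hence
$$\mathbb P\big(\tilde\chi(w)\ne\chi(b)\big)\le\epsilon/\pi+J\|w-b\|/2,$$
$$\mathbb P\big(\chi(b')=\chi(b)\text{ for some }b'\in\mathcal B\text{ with }\|b'-b\|>\epsilon\big)\le2k(1-\epsilon/\pi)^J\le\epsilon .$$
Outside these two events, $T_\Gamma(\tilde\chi(w))$ is within $\epsilon$ of $g(b)$. Moreover $|g(w)-g(b)|\le\epsilon+J\|w-b\|$, because $J\ge2/\epsilon$. Altogether,
$$|\bar g(w)-g(w)|\le5\epsilon+2J\operatorname{dist}(w,\mathcal B).\tag{C.2}$$

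**Step 2: The table has small norm.** Let $p_s(w)=\mathbb P(\tilde\chi(w)=s\mid\Gamma)$. The table has at most $2k$ nonzero entries, so Cauchy–Schwarz gives
$$\Big|\sum_ja_j\bar g(w_j)\Big|^2=\Big|\mathbb E_\Gamma\sum_sT_\Gamma(s)\sum_ja_jp_s(w_j)\Big|^2\le2k\sum_{j,l}a_ja_l\,\mathbb E_\Gamma\sum_sp_s(w_j)p_s(w_l).$$
The last expectation is the probability that two codes with the same $\Gamma$ and independent noises agree. It equals
$$\Big(\frac12+\frac1\pi\arcsin(\cos^2\phi\;w_j^\top w_l)\Big)^J=\sum_{r\ge0}\lambda_r\cos^{2r}\phi\,(w_j^\top w_l)^r,$$
where $\lambda_r\ge0$ and $\sum_r\lambda_r=1$. We have $\cos^{2r}\phi\le e^{-r\phi^2}\le C\phi^{-5}(1+r)^{-5/2}$. By (C.1),
$$\Big|\sum_ja_j\bar g(w_j)\Big|^2\le Ck\,\phi^{-5}\|h\|_G^2 .$$
Together with (C.2), this proves the lemma. ∎

### C.2 Proof of Theorem 3

Put $B=\kappa N\le n/d$. Rescale $f$ so that $\min_iy_if(x_i)=1$ and its $w_j$ are unit vectors. Its mass is then at most $B$. None of the random events below depends on $f$ or $k$.

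**Step 1: The upper bound.** Apply Lemma 8(ii) to the functions $-yf$, with $b=-1$ and $\tau=1,2,4,\dots$ up to $B$. Since $B^2d/n=\kappa^2/N$, w.h.p.
$$\mathbb P(yf(x)\le1-s)\le\frac{C\kappa^2\Lambda^2}{Ns^2}\qquad(1\le s\le B).\tag{C.3}$$
The case $s=1$ is the first claim.

**Step 2: The network memorizes coins.** By rotation invariance, we may write $x=(z,\xi)\in\mathbb R\times\mathbb R^{d-1}$, where $z\mapsto-z$ flips the label. Define
$$h(\xi)=f(0,\xi),\qquad I=\{i:|z_i|\le1/(2B)\},\qquad M=n/B\ge d .$$
W.h.p., $M/4\le|I|\le M$, and the matrix with rows $(\xi_i)_{i\in I}$ has operator norm at most $C\sqrt M$. Since $f$ is $B$-Lipschitz, $y_ih(\xi_i)\ge1/2$ for $i\in I$. Hence
$$\sum_{i\in I}y_ih(\xi_i)\ge M/8.\tag{C.4}$$

Given $(|z_i|,\xi_i)_i$, the labels are independent uniform signs. Put $\Psi(w)=\sum_{i\in I}y_i|w^\top\xi_i|$ and $V=C\sqrt{Md\Lambda}$. Apply Hoeffding's inequality to all pairs in an $n^{-2}$-net of the unit ball. Since $\Psi$ is $CM$-Lipschitz, w.h.p.
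$$|\Psi(w)-\Psi(w')|\le V(\|w-w'\|+1/n)\qquad\text{for all }\|w\|,\|w'\|\le1.\tag{C.5}$$
By Markov's inequality, also $\|\sum_{i\in I}y_i\xi_i\|\le V$ w.h.p.

These bounds and (C.4) already give $\mathrm{mass}(f)\ge cM/V\ge cN/\sqrt{\kappa\Lambda}$. For $\kappa=1$, this is the margin bound stated in Remark 3.

**Step 3: A lower bound on $\|h\|_G$.** Let $P$ be the projection onto the $\xi$-coordinates. Then
$$h(\xi)=h_0(\xi)+v^\top\xi,\qquad h_0(\xi)=\tfrac12\sum_ja_j|(Pw_j)^\top\xi|,$$
for some vector $v$. The two terms are orthogonal, so $\|h_0\|_G$ and $\|v\|$ are at most $\|h\|_G$.

Normalize the nonzero vectors $Pw_j$ and the projected block centers. If a center projects to zero, replace it by any unit vector. We have $\|Pw\|\,\|\widehat{Pw}-\widehat{Pb}\|\le2\|w-b\|$. So the mass-weighted distance from the neurons of $h_0$ to the new centers is at most $(\kappa\Lambda)^{-3}B$.

Take $\epsilon=c_2\kappa^{-3/2}\Lambda^{-1/2}$, where $c_2$ is a small constant. Then $\epsilon\ge1/n$, so $g=\Psi/(2V)$ satisfies the assumptions of Lemma 5 by (C.5). We also have $J\le C\Lambda/\epsilon$ and $J(\kappa\Lambda)^{-3}\le\epsilon$. Lemma 5 and (C.4) give
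$$\frac{cN}{\sqrt{\kappa\Lambda}}\le\frac M{8V}\le C\epsilon B+C\epsilon^{-5}\Lambda^{5/2}\sqrt k\,\|h\|_G .$$
Since $\epsilon B=c_2N/\sqrt{\kappa\Lambda}$, the first term on the right can be absorbed. We conclude that
$$\|h\|_G^2\ge H:=c\,\kappa^{-16}\Lambda^{-11}N^2/k .\tag{C.6}$$

**Step 4: The tails of $h$.** Suppose that $|h(\xi)|\ge2s$ and $|z|\le s/B$. Then $f(z,\xi)$ and $f(-z,\xi)$ have the same sign and modulus at least $s$. The two labels are opposite, so $yf\le-s$ at one of the two points. For $1\le s\le B$, it follows that
$$\mathbb P(yf\le-s)\ge c\,(s/B)\,\mathbb P(|h|\ge2s).$$
With (C.3), this gives $\mathbb P(|h|\ge2s)\le C\kappa^3\Lambda^2/s^3$.

By monotonicity, the bound extends to $s\le CB\sqrt\Lambda$ at the cost of a factor $C\Lambda^{3/2}$. For larger $s$ we use Gaussian concentration, since $h$ is $B$-Lipschitz and $|\mathbb Eh|\le B$. It gives $\mathbb P(|h|\ge s)\le2e^{-s^2/(8B^2)}\le s^{-3}$. Therefore
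$$\mathbb P(|h|\ge s)\le Q/s^3\quad\text{for all }s>0,\qquad Q=C\kappa^3\Lambda^{7/2}.$$

**Step 5: The lower bound.** Let $s_0=6Q/H$. Step 4 gives $\mathbb E[h^2\mathbf 1_{|h|>s_0}]\le3Q/s_0=H/2$. By (C.6),
$$H/2\le\mathbb E[h^2\mathbf 1_{|h|\le s_0}]\le s_0\max(B,s_0)\,\mathbb E\min(|h|/B,1).$$
If $|z|<|h(\xi)|/B$, one of the points $(\pm z,\xi)$ is misclassified. Hence
$$\mathrm{err}(f)\ge c\,\mathbb E\min(|h|/B,1)\ge\frac{cH}{s_0\max(B,s_0)} .$$
Finally, $s_0=C\kappa^{19}\Lambda^{29/2}k/N^2$. Since $k\le N^3$, we have $\max(B,s_0)\le C\kappa^{19}\Lambda^{29/2}N$. Substituting gives $\mathrm{err}(f)\ge c\,\kappa^{-54}\Lambda^{-40}N^3/k^2$. ∎

## D Maximum-Margin Networks

In this section, constants may also depend on $K$.

### D.1 Proof of Lemma 6

The function $NF$ has margin at least one outside $I=\{i:|F(x_i)|\le1/N\}$. W.h.p., $|I|\le2Kn/N=2KdN^2$. We approximate $NF$ by a narrow network and add a correction on $I$.

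**Step 1: Sampling the teacher.** Draw $m'=\lceil\Lambda^3N^2\rceil$ neurons from the normalization of $|\nu|$, with the signs of $\nu$. This gives an unbiased estimate $F'$ of $F$ with mass at most one. By the Marcinkiewicz–Zygmund inequality and Gaussian moment bounds,
$$\mathbb E|F'(x)-F(x)|^p\le(Cp/\sqrt{m'})^p .$$
Take $p=3\Lambda$, and fix a realization of $F'$ that satisfies this bound. By Markov's inequality, w.h.p. $\max_i|F'(x_i)-F(x_i)|=o(1/N)$.

**Step 2: A vector field that encodes the labels.** Condition on the data. For $g\sim\mathcal N(0,I_d)$, let
$$\psi(g)=\sum_{i\in I}y_iH_{D-1}(g^\top\hat x_i)\,\hat x_i .$$
By (A.2), $\mathbb E(e^\top\psi)^2\le2\sum_{i\in I}(e^\top\hat x_i)^2$ for every vector $e$. Hence $\mathbb E\|\psi\|^2\le CdN^2$. By (A.1), also $\mathbb E(\hat x_l^\top\psi)^2\le C\Lambda N^2$ for every $l\le n$.

Put $R=\Lambda^DN$. By hypercontractivity, the event $E=\{\max_l|\hat x_l^\top\psi|\le R\}$ has probability at least $1-n^{-9}$. Define $v=\psi\mathbf 1_E/R$. Then $|v^\top\hat x_l|\le1$ for all $l$, and $\mathbb E\|v\|\le\sqrt d$.

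Let $\bar\sigma(u)=\mathbb E\,\sigma(u+\zeta)$ with $\zeta\sim\mathcal N(0,1)$. Its derivative is the Gaussian distribution function. The Hermite coefficient $b$ of $\bar\sigma'$ in the odd degree $D-1$ is nonzero, and
$$\mathbb E\big[\bar\sigma'(g^\top\hat x_l)\,\psi^\top\hat x_l\big]=b\sum_{i\in I}y_i(\hat x_i^\top\hat x_l)^D=b\,y_l\mathbf 1_{l\in I}+O(1/n).\tag{D.1}$$
By Cauchy–Schwarz, replacing $\psi$ by $Rv$ changes the left side by $O(1/n)$.

**Step 3: Replacing the derivative by neurons.** Let $J=\lceil\Lambda\rceil$. Bernstein's inequality states that $|P'(0)|\le J\max_{[-1,1]}|P|$ for polynomials of degree at most $J$. By Hahn–Banach, there is a signed measure $\lambda$ on $[-1,1]$, with total variation $\|\lambda\|\le J$, such that $\int P\,d\lambda=P'(0)$ for all such $P$.

The function $\bar\sigma''$ is the Gaussian density, so Fourier inversion gives $|\bar\sigma^{(J+1)}|\le\sqrt{(J-1)!}$. By Taylor's formula, for $|u'|\le1$,
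$$\Big|\int\bar\sigma(u+su')\,\lambda(ds)-\bar\sigma'(u)u'\Big|\le\frac{J\sqrt{(J-1)!}}{(J+1)!}\le n^{-3}.\tag{D.2}$$

Draw $g,g'\sim\mathcal N(0,I_d)$ and $s\sim|\lambda|/\|\lambda\|$ independently. Define a random neuron by
$$w=\frac{g+g'+s\,v(g)}{\sqrt d},\qquad a=\frac{R\|\lambda\|}{b}\,\frac{d\lambda}{d|\lambda|}(s).$$
Averaging over $g'$ turns $\sigma$ into $\bar\sigma$. Hence (D.1) and (D.2) give
$$\mathbb E[a\,\sigma(w^\top x_l)]=\frac{\|x_l\|}{\sqrt d}\,y_l\mathbf 1_{l\in I}+O(1/n).$$
Moreover $|a|\le CJR$ and $\mathbb E\|w\|\le3$, and each $w^\top x_l$ has sub-Gaussian norm $O(1)$.

Let $h$ be the average of $\lceil(\Lambda JR)^2\rceil$ independent copies of this neuron. With positive probability, $h$ has mass at most $CJR$ and is within $o(1)$ of its mean at every $x_l$. Fix such an $h$.

The network $f=NF'+h$ satisfies $y_if(x_i)\ge1/2-o(1)$ for all $i$. Its mass is $O(\Lambda^{D+1}N)$ and its width is $O(\Lambda^{2D+4}N^2)$. ∎

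### D.2 Proof of Lemma 7

The labels depend only on the directions $\hat x_i$. We condition on these, and use the independent radii $\varrho_i=\|x_i\|/\sqrt d$.

**Step 1: The radius is anti-concentrated.** Let $\tau=1/(4\sqrt{d\Lambda})$. At a point $u$, the density of $\|x\|/(1+\tau)$ is at most $e^{\tau(d-u^2)}$ times that of $\|x\|$. This factor exceeds $2$ only when $u^2<d-\tau^{-1}\log2$. For $u=\|x\|/(1+\tau)$, that requires $\|x\|^2<d-2\sqrt{d\Lambda}$, which has probability at most $1/n$ (Laurent and Massart, 2000). So for all $s>0$,
$$\mathbb P(\varrho_i\le(1+\tau)s)\le2\,\mathbb P(\varrho_i<s)+1/n.\tag{D.3}$$

**Step 2: A union bound.** Let $\delta=\tau/16$. By Lemma 8(i), the vectors $(y_if(\sqrt d\,\hat x_i))_i$ with $\mathrm{mass}(f)\le B$ have a $\delta$-cover $\mathcal V$ with $\log|\mathcal V|\le CB^2d^2\Lambda^3$. For $v\in\mathcal V$ and each $i$ with $v_i\ge1/4$, define the events
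$$A_i=\{\varrho_i(v_i+\delta)<1\}\subset T_i=\{\varrho_i(v_i-\delta)\le1\}.$$
Since $(v_i+\delta)/(v_i-\delta)\le1+\tau$, (D.3) gives $\mathbb P(T_i)\le2\,\mathbb P(A_i)+1/n$. So the nonnegative variable
$$W_v=\prod_{i:\,v_i\ge1/4}(1+\mathbf 1_{T_i}-2\cdot\mathbf 1_{A_i})$$
has mean at most $e$. W.h.p., $W_v\le n|\mathcal V|$ for every $v$, and $\varrho_i\le2$ for every $i$.

Now take $f$ as in the lemma, and let $v$ be its cover element. No $A_i$ occurs, because $y_if(x_i)\ge1$. If $y_if(x_i)=1$, then $v_i\ge1/2-\delta\ge1/4$ and $T_i$ occurs. The number of such indices is therefore at most $\log_2W_v\le\log_2(n|\mathcal V|)$. ∎
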